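\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\mt}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\title{How Much Does It Cost to Attack a Linear Stochastic Bandit?\\
One Learner Enforces the Exact Price of Every Arm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Xu and Wang asked when reward poisoning of cost $o(T)$ can make every no-regret linear bandit algorithm pull a target arm $T-o(T)$ times. We strengthen their yes-or-no characterization to an exact trade-off, attained by a single learner. Each arm $a$ has a \emph{price} $p_a$, computable by convex programming. A budget of $(\rho p_a+o(1))T$ buys a fraction $\rho$ of the pulls of any no-regret learner. Conversely, we give a learner with $\tilde O(d\sqrt T)$ regret against which $n$ pulls of arm $a$ cost at least $np_a-\tilde O(\sqrt n)$, for all arms and all times at once. It knows neither the target, the true parameter, the budget nor the horizon. The total price of its pulls is at most twice the attack cost, up to lower-order terms, and the constant two is optimal. As a consequence, in every environment and at every linear budget, its asymptotic regret per round is within a factor three of the best that a no-regret learner can guarantee. We also extend the defense to arm sets that change adversarially.
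\end{abstract}

\section{Introduction}

In a reward poisoning attack, an adversary edits the feedback of a bandit algorithm in order to promote an arm of its choice. Without structure among the arms, a very small budget is enough \citep{jun,liushroff}. \citet{wxw} discovered that linear structure can make some targets expensive. Their main theorem uses a convex program to decide whether every no-regret learner can be made to pull the target $T-o(T)$ times at cost $o(T)$. \citet{mdp} recently extended this test to linear MDPs.

A negative answer to the test gives a defender little. It does not say how large a budget is needed, and it does not exclude an attack of cost $o(T)$ that captures $99\%$ of the pulls. Moreover, the definition of attackability lets the resisting learner depend on the target and on the true parameter. A real defender knows neither.

This paper addresses all three points. Consider the mean rewards that arm $a$ can have in environments where it is the best arm. They form an interval, and we call the distance from the true mean of $a$ to this interval the \emph{price} of $a$. A simple attack buys pulls at that price. Our main result is that one learner makes every attack pay it.

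The learner runs LinUCB on the arms whose observed means are close to their intervals. The difficulty is that an attacker can make \emph{every} arm fail this test, and the learner must still pull something. For this case we construct a distribution over the arms under which, whatever the true parameter, correct test results are offset by incorrect ones. The attacker must pay for the incorrect ones.

Our contributions are the following.
\begin{itemize}
\item We determine, with its leading constant, the cost of obtaining any fraction of the pulls for any target. One efficient learner enforces all of these costs simultaneously, with an error term independent of the horizon and the dimension (Theorem~\ref{thm:main}). The earlier characterization is the case of price zero, after a correction at the boundary (Corollary~\ref{cor:att}).
\item Summed over the arms, the prices can be enforced within a factor two, and no learner improves this constant (Theorem~\ref{thm:two}). This gives regret bounds under an unknown budget whose leading terms are optimal, within an absolute constant, on each instance (Corollary~\ref{cor:regret}).
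\item The same constants hold for arbitrarily large, adaptively changing arm sets, with additive error $\tilde O(d\sqrt T)$ (Theorem~\ref{thm:change}).
\end{itemize}

\section{Preliminaries}

\paragraph{Linear stochastic bandit.}
Let $B$ be the Euclidean unit ball of $\mathbb R^d$. There are $k\ge2$ distinct arms $x_1,\dots,x_k\in B$. The unknown parameter $\theta^*$ lies in a known compact convex set $\Theta\subseteq B$ with nonempty interior. The model of \citet{wxw} is $\Theta=B$. Put $\mu_a=x_a^\mt\theta^*$ and $\Delta_a=\max_b\mu_b-\mu_a$.

Pulling $a_t$ in round $t$ produces the reward $r_t=\mu_{a_t}+\eta_t$. The noise $\eta_t$ has a fixed zero-mean $R$-sub-Gaussian law and is independent of the past and of $a_t$. Let $N_a(T)$ count the pulls of $a$ in the first $T$ rounds. The regret is $R_T=\sum_aN_a(T)\Delta_a$. A learner, which may be given $T$, is \emph{no-regret} if without an attack $R_T/T\to0$ in probability for every $\theta^*\in\Theta$. We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$.

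\paragraph{LinUCB.}
Fix $\delta\in(0,1)$. Let $\bA_t=\mathbf I+\sum_{s<t}x_{a_s}x_{a_s}^\mt$ and $\hat\theta_t=\bA_t^{-1}\sum_{s<t}x_{a_s}\tilde r_s$, where $\tilde r_s$ is the observed reward. LinUCB \citep{li} maximizes the index $x^\mt\hat\theta_t+\alpha_t\|x\|_{\bA_t^{-1}}$, where we take $\alpha_t=1+R\sqrt{d\log(1+t)+2\log(1/\delta)}$.

We use two facts from \citet[Theorem 2 and Lemma 11]{ay}, valid for any adaptively chosen arms in $B$. First, without an attack, with probability at least $1-\delta$,
\begin{equation}\label{eq:conf}
\|\hat\theta_t-\theta^*\|_{\bA_t}\le\alpha_t\quad\text{for all }t.
\end{equation}
Second, $\sum_{t\le T}\|x_{a_t}\|^2_{\bA_t^{-1}}\le2d\log(1+T)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:W}
\sum_{t\le T}2\alpha_t\|x_{a_t}\|_{\bA_t^{-1}}\le W_T:=2\alpha_T\sqrt{2dT\log(1+T)}=\tilde O(d\sqrt T).
\end{equation}

\paragraph{Threat model.}
The attacker may know $\theta^*$, $T$ and the learner's algorithm. After seeing the history, $a_t$ and $r_t$, it chooses any $c_t\in\mathbb R$. The learner observes $\tilde r_t=r_t+c_t$. The attack cost is $C(T)=\sum_{t\le T}|c_t|$.

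Following \citet{wxw}, arm $a$ is \emph{attackable} if, for every no-regret learner, some attack achieves $N_a(T)=T-o(T)$ and $C(T)=o(T)$ with probability tending to one. Their Theorem 1 states that, for $\Theta=B$, this holds exactly when
\begin{equation}\label{eq:index}
\epsilon^*:=\max\Big\{\min_{b\ne a}(x_a-x_b)^\mt\theta\;:\;\theta\in B,\ x_a^\mt\theta=\mu_a\Big\}
\end{equation}
is positive. Our proofs do not use that theorem.

\section{The Price of Attacking a Linear Stochastic Bandit Environment}

\begin{definition}[Price]
Let $\Theta_a$ be the set of $\theta\in\Theta$ under which $a$ is the unique best arm. Call $a$ a \emph{contender} if $\Theta_a\neq\emptyset$, and let $V$ be the set of contenders. The \emph{price} of $a$ is
\[
p_a=\inf_{\theta\in\Theta_a}|x_a^\mt(\theta-\theta^*)|,
\]
with $p_a=\infty$ for $a\notin V$.
\end{definition}

When $\Theta=B$, the contenders are the vertices of the convex hull of the arms. For a contender $a$, the closure of $\Theta_a$ is the set of all $\theta\in\Theta$ under which $a$ is a best arm, since moving such a $\theta$ towards a point of $\Theta_a$ breaks every tie in favor of $a$. Therefore
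\[
p_a=\dist(\mu_a,I_a)\le2,\qquad
I_a=[l_a,u_a]:=\{x_a^\mt\theta:\theta\in\Theta,\ (x_a-x_b)^\mt\theta\ge0\ \text{for all }b\}.
\]
The endpoints are the values of two convex programs. They do not depend on $\theta^*$, so the learner can compute them.

Ties occur only on finitely many hyperplanes, so $\bigcup_a\Theta_a$ is dense in $\Theta$. Taking closures gives a fact that we use repeatedly:
\begin{equation}\label{eq:cover}
\text{every $\theta\in\Theta$ has a best arm $a\in V$, and this arm satisfies $x_a^\mt\theta\in I_a$.}
\end{equation}

\begin{example}\label{ex:one}
Let $\Theta=B$ and take the arms of Example 1 of \citet{wxw}, rescaled: $x_1=(0,1)/3$, $x_2=(1,2)/3$ and $x_3=(-1,2)/3$. Arm $1$ is best when $\theta_2\le-|\theta_1|$, so $I_1=[-1/3,0]$. For $\theta^*=(1/2,1/2)$ its price is $1/6$. For $\theta^*=(1/2,0)$ it is still suboptimal, but its price is $0$, while $\epsilon^*=0$.
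\end{example}

For $n\ge1$ define
\[
L(n)=\log\frac{8kn^2}{\delta},\qquad w(n)=R\sqrt{\frac{2L(n)}n},\qquad \varphi(n)=(3R+8)\sqrt{nL(n)},
\]
and let $\varphi(0)=0$.

\begin{theorem}[Exact Price of Attack]\label{thm:main}
Fix the arms and any $\theta^*\in\Theta$.
\begin{enumerate}
\item[(a)] For every no-regret learner, contender $a$ and $\rho\in(0,1]$, some attack achieves, with probability tending to one,
\[
N_a(T)\ge(\rho-o(1))T\quad\text{and}\quad C(T)\le(\rho p_a+o(1))T.
\]
\item[(b)] Algorithm~\ref{alg:main} pulls only contenders. For every attack, with probability at least $1-\delta$, the following hold for all $T$:
\begin{align}
p_aN_a(T)&\le C(T)+\varphi(N_a(T))\qquad\text{for every }a\in V,\label{eq:each}\\
\sum_{a\in V}p_aN_a(T)&\le2C(T)+\sum_{a\in V:\,p_a>0}\varphi(N_a(T)).\label{eq:sum}
\end{align}
If $\Theta=B$ and all arms have the same norm, the factor $2$ can be replaced by $1$.
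\item[(c)] Without an attack, with probability at least $1-2\delta$, Algorithm~\ref{alg:main} has $R_T\le W_T$ for all $T$. In particular, it is no-regret when run with $\delta=1/T$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) match. With a budget of $cT$, the fraction of pulls that can be forced on arm $a$ is asymptotically $\min\{1,c/p_a\}$. A no-regret learner designed for one target, one environment and one budget cannot hold the attacker to less than Algorithm~\ref{alg:main} does. In Example~\ref{ex:one} with $\theta^*=(1/2,1/2)$, half of the pulls cost $T/12+o(T)$.

The algorithm rests on a geometric lemma. Suppose that every contender is labeled \emph{high} or \emph{low}. We read a label as the claim that the arm's mean lies above or below its interval. Define the \emph{margin}
\[
D_a(\theta)=\begin{cases}x_a^\mt\theta-u_a&\text{if $a$ is labeled high},\\ l_a-x_a^\mt\theta&\text{if $a$ is labeled low}.\end{cases}
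\]
A positive margin means that the claim is correct under $\theta$. We always have $p_a\le|D_a(\theta^*)|$, with equality when $D_a(\theta^*)>0$.

\begin{lemma}[Hedging]\label{lem:hedge}
For every labeling, there is a distribution $\pi$ on $V$ such that
\begin{equation}\label{eq:hedge}
\sum_{a\in V}\pi_aD_a(\theta)\le0\qquad\text{for all }\theta\in\Theta.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:cover}, every $\theta$ has an arm with $D_a(\theta)\le0$. Hence $\max_\theta\min_\pi\sum_a\pi_aD_a(\theta)\le0$. The payoff is affine in each argument, and both domains are compact and convex. The minimax theorem gives the claim.
\end{proof}

For $\Theta=B$, write $(s_a,m_a)=(1,u_a)$ for high arms and $(s_a,m_a)=(-1,l_a)$ for low arms. Then \eqref{eq:hedge} is the single second-order cone constraint $\|\sum_a\pi_as_ax_a\|_2\le\sum_a\pi_as_am_a$.

\begin{algorithm}[t]
\caption{Screened LinUCB}\label{alg:main}
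\begin{algorithmic}[1]
\STATE \textbf{Inputs:} the arms, $\Theta$, $\delta$. Compute $V$ and the intervals $I_a$.
\FOR{$t=1,2,\dots$}
\FOR{each $a\in V$ with $n=N_a(t-1)\ge1$}
\STATE Let $\hat\mu_a$ be its average observed reward, clipped to $[-\|x_a\|_2,\|x_a\|_2]$.
\STATE Label $a$ \emph{high} if $\hat\mu_a>u_a+w(n)$, and \emph{low} if $\hat\mu_a<l_a-w(n)$.
\ENDFOR
\STATE Call a contender \emph{plausible} if it has received no label in this round.
\IF{some contender is plausible}
\STATE Pull the plausible arm with the largest LinUCB index.
\ELSE
\STATE \emph{Hedging round:} find $\pi$ satisfying \eqref{eq:hedge} and pull $a_t\sim\pi$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Sufficiency of the price.}
We use the oracle attack of \citet{wxw}, now allowing it to change the target's reward. Fix an integer $m$ and choose $\theta\in\Theta_a$ with $|x_a^\mt(\theta-\theta^*)|\le p_a+1/m$. Set $c_t=x_{a_t}^\mt(\theta-\theta^*)$ for $t\le\rho T$, and $c_t=0$ afterwards.

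The first $\lfloor\rho T\rfloor$ rounds have the law of an unattacked run under $\theta$, where $a$ is uniquely best. So there is a $T_m$ such that, for $T\ge T_m$, with probability at least $1-1/m$, at most $T/m$ of these rounds miss $a$. In that event the cost is at most $\rho T(p_a+1/m)+2T/m$. Take $T_m$ strictly increasing, and at horizon $T$ use the largest $m$ with $T_m\le T$. This proves (a).

\textbf{Necessity of the price.}
We outline (b) here. Appendix~\ref{app:main} proves (b) and (c) in full. Suppose $\mu_a<l_a$. For $a$ to look plausible or high after $n$ pulls, the attacker must have added about $np_a$ to its rewards. The remaining pulls of $a$ occur in hedging rounds where it is correctly labeled low. Each of them has margin $p_a$. By \eqref{eq:hedge}, other arms pulled in such rounds accumulate at least as much negative margin, up to random fluctuations. A negative margin means an incorrect label, and we charge it to the corruption of the mislabeled arm. The two charges fall on different arms, which gives the constant $1$ in \eqref{eq:each}.
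\end{proof}

The proof of (b) works for any rule that chooses among the plausible arms. The screening itself cannot be dropped.

\begin{example}[Plain LinUCB does not enforce the price]
Let $\Theta=B$, take the arms $e_1,e_2\in\mathbb R^2$, and let $\theta^*=-e_1$. Then $I_1=[-1/\sqrt2,1]$ and $p_1=1-1/\sqrt2$. On the first pull of $e_2$, report the reward $-4-2\alpha_T$. The index of $e_2$ then stays below $-2$ through round $T$. The index of $e_1$ involves only clean rewards, so by \eqref{eq:conf} it stays at least $-1$ with probability at least $1-\delta$. One edit, of expected size $O(\sqrt{\log T})$ for fixed $R$ and $\delta$, thus buys at least $T-1$ pulls.
\end{example}

We next recover the characterization of attackability, with a stronger converse.

\begin{corollary}\label{cor:att}
Arm $a$ is attackable if and only if $p_a=0$. Under any attack of cost $o(T)$, Algorithm~\ref{alg:main} with $\delta=1/T$ pulls every unattackable arm only $o(T)$ times, with probability tending to one. For $\Theta=B$, we have $p_a=0$ if and only if $x_a$ is a vertex of the convex hull of the arms and $\epsilon^*\ge0$.
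\end{corollary}
\begin{proof}
If $p_a=0$, apply part (a) with $\rho=1$. If $0<p_a<\infty$, then \eqref{eq:each} gives $N_a(T)\le(C(T)+\varphi(T))/p_a=o(T)$. If $p_a=\infty$, the arm is never pulled. Finally, for a vertex, $\epsilon^*\ge0$ in \eqref{eq:index} says precisely that $\mu_a\in I_a$.
\end{proof}

Since $\epsilon^*>0$ forces $x_a$ to be a vertex, this agrees with the criterion of \citet{wxw} whenever $\epsilon^*\ne0$. At $\epsilon^*=0$ their statement needs amending: the second environment in Example~\ref{ex:one} is attackable. The attack there uses the horizon, as their attacks do.

A single unit of corruption can help to promote several arms, which explains the factor $2$ in \eqref{eq:sum}. No learner avoids this effect.

\begin{theorem}[The Factor Two Is Optimal]\label{thm:two}
Let $\Theta=B$, $d\ge5$ and $K<2-4/\sqrt d$. There are $2d$ arms, all contenders, with the following property. For every learner and every $T$, some $\theta^*$ and some attack with $|c_t|\le1$ satisfy
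\[
\E\Big[\sum_ap_aN_a(T)-K\,C(T)\Big]\ge\Big(2-\frac4{\sqrt d}-K\Big)\frac T{2d}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:two}. The sum bound also controls attacks that have no target and only seek to cause regret. For $c>0$, define
\[
\kappa=\max_{a\in V:\,\Delta_a>0}\frac{\Delta_a}{p_a},\qquad G(c)=\max_{a\in V}\Delta_a\min\{1,c/p_a\}.
\]
Here division by zero gives $\infty$, and an empty maximum is $0$. Thus $\kappa<\infty$ exactly when no suboptimal arm is attackable.

\begin{corollary}[Regret under an Unknown Budget]\label{cor:regret}
\leavevmode
\begin{enumerate}
\item[(a)] If $\kappa<\infty$, then with probability at least $1-\delta$, for all $T$ and $\varepsilon\in(0,1]$, Algorithm~\ref{alg:main} has
\[
R_T\le(2+\varepsilon)\kappa\,C(T)+\kappa\sum_{a\in V:\,p_a>0}O\Big(\frac{(R+1)^2}{\varepsilon p_a}\log\frac{3k(R+1)}{\varepsilon p_a\delta}\Big).
\]
For any finite $\kappa'$ with $0\le\kappa'<\kappa$, no no-regret learner guarantees $R_T\le\kappa'C(T)+o(T)$ in this environment. This also applies when $\kappa=\infty$.
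\item[(b)] In every environment and for every $c>0$, any attack of cost at most $(c+o(1))T$ leaves Algorithm~\ref{alg:main}, with $\delta=1/T$, with regret at most $(3G(c)+o(1))T$. Some attack of that cost inflicts regret at least $(G(c)-o(1))T$ on any given no-regret learner. Both statements hold with probability tending to one.
\end{enumerate}
For $\Theta=B$ and arms of equal norm, the factor $2+\varepsilon$ in (a) becomes $1+\varepsilon$.
\end{corollary}

The proof is in Appendix~\ref{app:regret}. Note that the additive term in (a) depends on neither $T$ nor $C(T)$.

\section{Effective Defense without a Fixed Arm Set}

Algorithm~\ref{alg:main} keeps an average for each arm, and the error in \eqref{eq:sum} can be of order $\sqrt{kT}$. We now remove the dependence on $k$ and allow the arms to change.

In round $t$ the learner is shown a finite set $\cA_t\subset B$, which may depend on the past. It pulls a vector, denoted $x_t\in\cA_t$ in this section. Before the learner draws $x_t$, the attacker privately names a target $\tilde x_t\in\cA_t$. Contenders, intervals $I_t(x)$, prices $p_t(x)$ and regret are defined relative to $\cA_t$. The horizon $T$ is known.

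The averages are replaced by a forecaster whose total error charges each unit of corruption only once. Put $M=1+R\sqrt{2\log(4T/\delta)}$ and $H=8M\sqrt{dT\log(3T)}$.

\begin{lemma}[Robust Forecasting]\label{lem:forecast}
There is a procedure that computes a function $f_t:B\to[-1,1]$ from the observations before round $t$ and has the following property. For every attack and every adaptive choice of arms, with probability at least $1-\delta$,
\[
\sum_{t\le\tau}|f_t(x_t)-x_t^\mt\theta^*|\le C(\tau)+H\qquad\text{for all }\tau\le T.
\]
\end{lemma}

\paragraph{Two-stage defense.}
Algorithm~\ref{alg:two} plays optimistically while it monitors the forecast prices of its pulls. If their total becomes too large for an unattacked run, it switches permanently to hedging.

\begin{algorithm}[t]
\caption{Two-stage Defense}\label{alg:two}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} $\Theta$, $T$, $\delta$. Start in stage one, and run the forecaster throughout.
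\FOR{$t=1,\dots,T$}
\STATE Let $\mathcal E_t=\{\theta\in\Theta:\|\theta-\hat\theta_t\|_{\bA_t}\le\alpha_t\}$.
\STATE If $\mathcal E_t=\emptyset$ or $\sum_{s<t}\dist(f_s(x_s),I_s(x_s))>W_T+H$, enter stage two permanently.
\IF{in stage one}
\STATE Choose $\theta_t\in\mathcal E_t$ maximizing $\max_{x\in\cA_t}x^\mt\theta$. Pull a contender that is best for $\theta_t$.
\ELSIF{some contender $x$ has $f_t(x)\in I_t(x)$}
\STATE Pull such an $x$.
\ELSE
\STATE Label each contender $x$ high or low according to the side of $I_t(x)$ on which $f_t(x)$ lies.
\STATE Pull $x_t\sim\pi$, where $\pi$ satisfies \eqref{eq:hedge}.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:change}
Without an attack, Algorithm~\ref{alg:two} has regret at most $W_T$ with probability at least $1-2\delta$. Under any attack and any rule for naming targets, with probability at least $1-2\delta$,
\[
\sum_{t\le T:\,x_t=\tilde x_t}p_t(x_t)\le C(T)+\Gamma
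\qquad\text{and}\qquad
\sum_{t\le T}p_t(x_t)\le2C(T)+\Gamma,
\]
where $\Gamma=W_T+3H+2+4\sqrt{2T\log(2/\delta)}=\tilde O(d\sqrt T)$.
\end{theorem}

Appendix~\ref{app:change} proves the lemma and the theorem. Fixed arm sets are a special case, so neither constant can be lowered. There are two limitations. The forecaster takes time exponential in $d$. Also, when the arm sets vary, we do not claim that an attacker can always buy pulls at the prices $p_t$.

\section{Related Work}

Reward poisoning was studied for unstructured bandits by \citet{jun}, \citet{liushroff} and \citet{zuo}, and for linear contextual bandits by \citet{garcelon}. The closest work is \citet{wxw}, from which we take the model, the notion of attackability and the simulation attack. \citet{cmab} and \citet{mdp} give attackability criteria for combinatorial bandits and linear MDPs. These criteria decide whether nearly all rounds can be captured at sublinear cost. They do not give the cost of a fraction of the rounds, or a learner that enforces this cost for all targets. We do not treat state transitions.

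A second line of work bounds regret under corruption \citep{lykouris,bogunovic,he,liutajdini}. Against an attacker who sees the pulled arm, the optimal worst-case regret with a known budget $C$ is of order $d\sqrt T+dC$, up to logarithms. With an unknown budget, sublinear corruption can cause linear regret \citep{bogunovic,he}. Corollary~\ref{cor:regret} identifies the fixed environments in which that failure is avoidable, and one learner avoids it in all of them.

Several of our tools have precedents. Restricting a bandit algorithm to arms that could be optimal is standard in structured bandits \citep{lm,gupta}. Without corruption, inconsistent data are unlikely, and the algorithm of \citet{lm} then plays arbitrarily. Our hedging rule is designed for exactly this event. The decoys and self-identifiable arms of \citet{slivkins}, introduced to analyze the greedy algorithm, are qualitative counterparts of zero and positive price. Our forecaster adapts the median reweighting used in noisy bisection \citep{bz} and in corruption-robust contextual search \citep{plps}. Converting forecasts into decisions through a minimax problem follows the approach of \citet{foster}.

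\section{Conclusion}

The cost of promoting an arm in a linear stochastic bandit is determined by the distance from its true mean to the means at which it could be best. One modification of LinUCB enforces this price for every arm while keeping the usual regret bound.

Three questions remain open. We do not know whether the factor two in the regret bound of Corollary~\ref{cor:regret}(a) is necessary, since Theorem~\ref{thm:two} concerns total price. We also do not know whether Lemma~\ref{lem:forecast} admits a polynomial-time procedure. Finally, it remains to find exact prices for target policies in linear MDPs that a single learner can enforce.

\appendix

\section{Notations}

\begin{tabular}{l|l}
$V$ & Contenders: arms that are uniquely best for some $\theta\in\Theta$\\
$I_a=[l_a,u_a]$ & Means that contender $a$ can have while being a best arm\\
$p_a$ & Price, equal to $\dist(\mu_a,I_a)$ for a contender\\
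$D_a(\theta)$ & Margin by which the label of $a$ is correct under $\theta$\\
$Z_t$ & $D_{a_t}(\theta^*)$ if $t$ is a hedging round, and $0$ otherwise\\
$C_a^+,\ C_a^-$ & Sums of $(c_t)_+$ and of $(c_t)_-$ over the pulls of $a$ up to round $T$\\
$C_a$ & $C_a^++C_a^-$, so that $C(T)=\sum_aC_a$\\
$\psi(n)$ & $\sqrt{nL(n)}$, with $\psi(0)=0$
\end{tabular}

\section{Details on the Price of Attack}

\subsection{Proof of Theorem~\ref{thm:main}(b) and (c)}\label{app:main}

The function $\psi$ is increasing, and $\psi(n)\ge1$ for $n\ge1$. Since $L(n)>2$, the ratio $L(n)/n$ decreases, and so does $\psi(n)/n$. Hence $\psi$ is subadditive. Put $q=\sum_{n\ge1}e^{-L(n)}=\pi^2\delta/(48k)$.

\begin{lemma}\label{lem:mart}
Let $X_t$ be adapted, with $|X_t|\le2$ and nonpositive conditional mean given the past. Let $P_T=\sum_{t\le T}(X_t)_+$ and $Q_T=\sum_{t\le T}(X_t)_-$. With probability at least $1-q$, for all $T$ and all integers $n\ge0$ such that $P_T\le2n$,
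\[
P_T\le Q_T+6\psi(n).
\]
\end{lemma}
\begin{proof}
The case $n=0$ is trivial. If $L(n)>n/2$, then $P_T\le2n\le6\psi(n)$. For each other $n$, set $\lambda=\sqrt{L(n)/(8n)}\le1/4$. The product $\prod_{t\le T}(1+\lambda X_t)$ is a nonnegative supermartingale. By Ville's inequality, it stays below $e^{L(n)}$ for all $T$, except with probability $e^{-L(n)}$.

We have $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and $X_t^2\le2|X_t|$. Therefore
\[
\lambda(P_T-Q_T)\le L(n)+2\lambda^2(P_T+Q_T).
\]
If $Q_T<P_T\le2n$, this gives $P_T-Q_T\le L(n)/\lambda+8\lambda n=2\sqrt8\,\psi(n)\le6\psi(n)$. A union bound over $n$ finishes the proof.
\end{proof}

\paragraph{The good event.}
For $b\in V$, let $g_t^b=1$ if $t$ is a hedging round whose labels give $D_b(\theta^*)>0$, and let $g_t^b=0$ otherwise. This indicator is determined before $a_t$ is drawn. Define
\[
X_t^b=g_t^b\big(\one\{a_t=b\}(Z_t)_+-(Z_t)_-\big).
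\]
By \eqref{eq:hedge} at $\theta=\theta^*$, the variable $Z_t$ has nonpositive conditional mean. So does $X_t^b$, because $X_t^b\le g_t^bZ_t$. Apply Lemma~\ref{lem:mart} to $(Z_t)$ and to each $(X_t^b)$.

We also require that, for every arm and every $n$ that its pull count reaches, the average noise in its first $n$ pulls is at most $w(n)$ in absolute value. The noise terms at successive pulls of an arm are i.i.d., so this fails with probability at most $2kq$. The total failure probability is at most $(3k+1)q<\delta$.

From now on we work on the good event, fix $T$, and write $N_a=N_a(T)$. Whenever arm $a$ has $n\ge1$ earlier pulls at a round $t\le T$,
\begin{equation}\label{eq:mean}
-\frac{C_a^-}n-w(n)\le\hat\mu_a-\mu_a\le\frac{C_a^+}n+w(n).
\end{equation}
Clipping preserves these bounds because the clipping interval contains $\mu_a$.

\begin{lemma}[Incorrect labels]\label{lem:wrong}
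For each $a\in V$, the sum of $(Z_t)_-$ over the pulls of $a$ labeled high is at most $C_a^+$. The sum over its pulls labeled low is at most $C_a^-$.
\end{lemma}
\begin{proof}
Each pull labeled high contributes $(u_a-\mu_a)_+$. If there is such a pull, consider the last one, and let $n$ be the number of pulls of $a$ before it. The first pull of an arm is unlabeled, so at most $n$ pulls are labeled high. By \eqref{eq:mean},
\[
u_a+w(n)<\hat\mu_a\le\mu_a+C_a^+/n+w(n).
\]
Thus $n(u_a-\mu_a)_+\le C_a^+$. The argument for low labels is symmetric.
\end{proof}

Call a pull \emph{confirmed} if $Z_t>0$. In that case $Z_t=p_{a_t}$. Let $U_a$ be the number of unconfirmed pulls of $a$ up to round $T$.

\begin{lemma}[Unconfirmed pulls]\label{lem:unconf}
If $\mu_a<l_a$, then $p_aU_a\le C_a^++(3R+2)\psi(N_a)$. If $\mu_a>u_a$, the same bound holds with $C_a^-$ in place of $C_a^+$.
\end{lemma}
\begin{proof}
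Suppose $\mu_a<l_a$ and $U_a\ge1$. Every pull of $a$ labeled low is confirmed. So at its last unconfirmed pull, $a$ was plausible or high. Let $n$ be the number of its earlier pulls, so that $U_a\le n+1\le N_a$.

If $n=0$, then $p_aU_a\le2\le2\psi(N_a)$. Otherwise $\hat\mu_a\ge l_a-w(n)$, and \eqref{eq:mean} gives
\[
np_a=n(l_a-\mu_a)\le C_a^++2nw(n)\le C_a^++3R\psi(N_a).
\]
Adding $p_a\le2\psi(N_a)$ proves the claim. The case $\mu_a>u_a$ is symmetric.
\end{proof}

\paragraph{Proof of \eqref{eq:each}.}
Fix $b\in V$ with $p_b>0$, and consider the sequence $(X_t^b)$. Its positive parts come exactly from the confirmed pulls of $b$. They sum to $p_b(N_b-U_b)\le2N_b$.

If $g_t^b=1$ and $a_t=b$, then $Z_t>0$. So the negative parts come only from other arms, and by Lemma~\ref{lem:wrong} they sum to at most $\sum_{a\ne b}C_a$. Lemma~\ref{lem:mart} now gives
\[
p_b(N_b-U_b)\le\sum_{a\ne b}C_a+6\psi(N_b).
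\]
Lemma~\ref{lem:unconf} gives $p_bU_b\le C_b+(3R+2)\psi(N_b)$. The sum of these two inequalities is \eqref{eq:each}.

\paragraph{Proof of \eqref{eq:sum}.}
Let $S=\{a\in V:p_a>0\}$. Only arms in $S$ have confirmed pulls. Apply Lemma~\ref{lem:mart} to $(Z_t)$ with $n=\sum_{a\in S}N_a$. By subadditivity,
\[
\sum_{a\in S}p_a(N_a-U_a)\le\sum_{t\le T}(Z_t)_-+6\sum_{a\in S}\psi(N_a).
\]
Lemma~\ref{lem:wrong} bounds $\sum_t(Z_t)_-$ by $C(T)$. Adding the bounds of Lemma~\ref{lem:unconf} over $a\in S$ proves \eqref{eq:sum}.

Now suppose that $\Theta=B$ and all arms have the same norm. Arm $a$ is uniquely best for $\theta=x_a/\|x_a\|_2$, so $u_a=\|x_a\|_2$. Because of clipping, no arm is ever labeled high, and Lemma~\ref{lem:wrong} charges only $\sum_aC_a^-$. No arm has $\mu_a>u_a$, so Lemma~\ref{lem:unconf} charges only $\sum_aC_a^+$. These two charges add up to $C(T)$.

\paragraph{Proof of (c).}
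By \eqref{eq:cover}, some best arm $a^*\in V$ has $\mu_{a^*}\in I_{a^*}$. Without an attack, \eqref{eq:mean} shows that $a^*$ is always plausible. Hence there are no hedging rounds, and the index of $a_t$ is at least that of $a^*$. On the event \eqref{eq:conf},
\[
\mu_{a^*}\le x_{a_t}^\mt\hat\theta_t+\alpha_t\|x_{a_t}\|_{\bA_t^{-1}}\le\mu_{a_t}+2\alpha_t\|x_{a_t}\|_{\bA_t^{-1}}.
\]
Summing and using \eqref{eq:W} gives $R_T\le W_T$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

Let $\one$ be the all-ones vector. For $j=1,\dots,d$, take the arms
\[
v_j=\tfrac12\big(e_j-\tfrac1d\one\big),\qquad v_j'=e_j-\tfrac2d\one=2v_j-\tfrac1d\one.
\]
We have $\|v_j\|_2\le1/2$ and $\|v_j'\|_2=1$. Arm $v_j'$ is uniquely best for $\theta=v_j'$. Arm $v_j$ is the only arm with positive mean when $\theta$ is a positive multiple of $\one+e_j$. So all arms are contenders.

Since $\sum_jv_j=0$, a best arm always has nonnegative mean. Thus all intervals lie in $[0,\infty)$. If $v_j$ is best for $\theta$, then $v_j^\mt\theta\ge2v_j^\mt\theta-\one^\mt\theta/d$, so $v_j^\mt\theta\le1/\sqrt d$. The interval of $v_j$ therefore lies in $[0,1/\sqrt d]$.

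Draw $i$ uniformly from $\{1,\dots,d\}$ and let $\theta^*=e_i$. The attacker subtracts $1/2$ from every reward of $v_i$, subtracts $1$ from every reward of $v_i'$, and changes nothing else. Every $v_j$ then has observed mean $-1/(2d)$, and every $v_j'$ has observed mean $-2/d$. The noise is unchanged, so the learner's actions are independent of $i$. We may therefore average the cost and the price of each pull over $i$.

A pull of $v_j'$ has average cost $1/d$. Its price is at least $2/d$ when $i\ne j$, so its average price is at least $2(1-1/d)/d$.

A pull of $v_j$ has average cost $1/(2d)$. Its price is at least $1/(2d)$ when $i\ne j$, and at least $(1-1/d)/2-1/\sqrt d$ when $i=j$. Its average price is thus at least
\[
\Big(1-\frac1d\Big)\frac1{2d}+\frac1d\Big(\frac{1-1/d}2-\frac1{\sqrt d}\Big)=\frac1{2d}\Big(2-\frac2d-\frac2{\sqrt d}\Big).
\]

For every arm, the average price is at least $2-4/\sqrt d$ times the average cost, and the average cost is at least $1/(2d)$. The claimed inequality holds on average over $i$, and hence for some $i$. \qed

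\subsection{Proof of Corollary~\ref{cor:regret}}\label{app:regret}

We first show that for all $n$ and $\gamma\in(0,1]$,
\begin{equation}\label{eq:phi}
\varphi(n)\le\gamma n+O\Big(\frac{(R+1)^2}\gamma\log\frac{k(R+1)}{\gamma\delta}\Big).
\end{equation}
Write $J=3R+8$ and suppose $\varphi(n)>\gamma n$. Then $n<J^2L(n)/\gamma^2$. Since $L(n)\le(\log(8k/\delta)+2)\sqrt n$, we get $\sqrt n<J^2(\log(8k/\delta)+2)/\gamma^2$. Hence $L(n)=O(\log(kJ/(\gamma\delta)))$. Also $\varphi(n)=J^2nL(n)/\varphi(n)<J^2L(n)/\gamma$, which proves \eqref{eq:phi}.

For (a), apply \eqref{eq:phi} with $\gamma=\varepsilon p_a/3$ to each error term of \eqref{eq:sum}, and move the linear terms to the left. The upper bound follows from $R_T\le\kappa\sum_{a\in V}p_aN_a(T)$ and $2/(1-\varepsilon/3)\le2+\varepsilon$. For equal norms, use $1/(1-\varepsilon/3)\le1+\varepsilon$ instead. For the lower bound, choose a contender with $\Delta_a>\kappa'p_a$. Theorem~\ref{thm:main}(a) with $\rho=1$ gives regret at least $(\Delta_a-o(1))T$ at cost at most $(p_a+o(1))T$.

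For (b), every contender satisfies $\Delta_a\le G(c)\max\{1,p_a/c\}\le G(c)(1+p_a/c)$. By \eqref{eq:sum},
\[
R_T\le G(c)\Big(T+\frac{2C(T)+k\varphi(T)}c\Big)\le(3G(c)+o(1))T.
\]
For the lower bound, apply Theorem~\ref{thm:main}(a) to an arm attaining $G(c)$, with $\rho=\min\{1,c/p_a\}$. \qed

\section{Details on Defense without a Fixed Arm Set}\label{app:change}

Throughout this appendix, $E_t=|f_t(x_t)-x_t^\mt\theta^*|\le2$ is the forecast error in round $t$.

\subsection{Proof of Lemma~\ref{lem:forecast}}

Let $\Lambda=d\log(3T)$. If $\Lambda>T$, then $H\ge2T$ and $f_t\equiv0$ suffices. Otherwise, let $F\subset B$ be a $(1/T)$-net of $B$ with $|F|\le(3T)^d=e^\Lambda$. Put $\beta=\sqrt{\Lambda/T}/(4M)$.

We maintain a probability vector $\nu_t$ on $F$, with $\nu_1$ uniform. Let $f_t(x)$ be the smallest median of $x^\mt\theta$ under $\theta\sim\nu_t$. Once $x_t$ is chosen, set
\[
\sigma_t(\theta)=\operatorname{sign}\big(x_t^\mt\theta-f_t(x_t)\big)
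\]
wherever the difference is nonzero. On the remaining points, give $\sigma_t$ a common value in $[-1,1]$ such that $\sum_\theta\nu_t(\theta)\sigma_t(\theta)=0$. This is possible because the masses strictly above and strictly below a median differ by at most the mass at the median.

Let $y_t$ be $\tilde r_t$ clipped to $[-M,M]$, and update
\[
\nu_{t+1}(\theta)=\nu_t(\theta)\big(1+\beta\sigma_t(\theta)(y_t-f_t(x_t))\big).
\]
Each factor lies in $[1/2,3/2]$, and the total mass remains one.

Fix $\theta^\circ\in F$ within $1/T$ of $\theta^*$. Put $\xi_t=\sigma_t(\theta^\circ)(y_t-f_t(x_t))$, so that $|\xi_t|\le2M$. We have $\nu_1(\theta^\circ)\ge e^{-\Lambda}$ and $\nu_{\tau+1}(\theta^\circ)\le1$. Taking logarithms and using $\log(1+z)\ge z-z^2$,
\begin{equation}\label{eq:pot}
\sum_{t\le\tau}\xi_t\le\frac\Lambda\beta+4\beta M^2T=5M\sqrt{\Lambda T}.
\end{equation}

With probability at least $1-\delta/2$, all clean rewards $r_1,\dots,r_T$ lie in $[-M,M]$. In that event $|y_t-r_t|\le|c_t|$. Decompose
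\[
y_t-f_t(x_t)=\big(x_t^\mt\theta^\circ-f_t(x_t)\big)+x_t^\mt(\theta^*-\theta^\circ)+\eta_t+(y_t-r_t).
\]
Multiplication by $\sigma_t(\theta^\circ)$ turns the first term into its absolute value, which is at least $E_t-1/T$. Hence
\[
\xi_t\ge E_t-2/T+\sigma_t(\theta^\circ)\eta_t-|c_t|.
\]
The multiplier $\sigma_t(\theta^\circ)\in[-1,1]$ is determined before $\eta_t$. By the maximal inequality for sub-Gaussian martingales, with probability at least $1-\delta/2$,
\[
\sum_{t\le\tau}\sigma_t(\theta^\circ)\eta_t\ge-R\sqrt{2T\log(2/\delta)}\ge-M\sqrt T\qquad\text{for all }\tau\le T.
\]
Together with \eqref{eq:pot}, this gives $\sum_{t\le\tau}E_t\le C(\tau)+5M\sqrt{\Lambda T}+2+M\sqrt T\le C(\tau)+H$. \qed

\subsection{Proof of Theorem~\ref{thm:change}}

\paragraph{Without an attack.}
Assume \eqref{eq:conf} and the event of Lemma~\ref{lem:forecast}. Then $\theta^*\in\mathcal E_t$ for all $t$. In a round of stage one, optimism gives
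\[
0\le\max_{x\in\cA_t}x^\mt\theta^*-x_t^\mt\theta^*\le x_t^\mt(\theta_t-\theta^*)\le2\alpha_t\|x_t\|_{\bA_t^{-1}}.
\]
Since $x_t^\mt\theta_t\in I_t(x_t)$, we also have
\[
\dist(f_t(x_t),I_t(x_t))\le E_t+2\alpha_t\|x_t\|_{\bA_t^{-1}}.
\]
The partial sums of the right side are at most $H+W_T$. By induction, stage two never starts. The regret is at most $W_T$ by \eqref{eq:W}.

\paragraph{Stage one under attack.}
Distance to an interval is $1$-Lipschitz, so $p_t(x_t)\le\dist(f_t(x_t),I_t(x_t))+E_t$. The monitored sum grows by at most $2$ per round. The switching rule therefore gives
\begin{equation}\label{eq:stage1}
\sum_{\text{stage one}}p_t(x_t)\le W_T+H+2+\sum_{\text{stage one}}E_t.
\end{equation}

\paragraph{Stage two under attack.}
Condition on the past, on $\cA_t$ and on $\tilde x_t$. We claim that
\[
Y_t=p_t(x_t)\one\{x_t=\tilde x_t\}-E_t\qquad\text{and}\qquad Y_t'=p_t(x_t)-2E_t
\]
have nonpositive conditional means. If the algorithm pulls an arm with $f_t(x)\in I_t(x)$, then $p_t(x_t)\le E_t$ and the claim is immediate.

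Otherwise, write $D_x=D_x(\theta^*)$ and $Q=\sum_x\pi_x(D_x)_-$. The forecast $f_t(x)$ lies beyond the endpoint named by the label of $x$, so $(D_x)_-\le|f_t(x)-x^\mt\theta^*|$. Thus $Q$ is at most the conditional mean of $E_t$. By \eqref{eq:hedge}, $\sum_x\pi_x(D_x)_+\le Q$. Since $p_t(x)\le|D_x|$, we obtain
\[
\pi_xp_t(x)\le Q\ \text{ for each contender }x,\qquad\sum_x\pi_xp_t(x)\le2Q.
\]
The first inequality holds because $\pi_x|D_x|$ is a term of either the sum of positive parts or the sum of negative parts. This proves the claim.

Set $Y_t=Y_t'=0$ in stage one. Both sequences are bounded by $4$ in absolute value. By Azuma's inequality, with probability at least $1-\delta$, both $\sum_tY_t$ and $\sum_tY_t'$ are at most $4\sqrt{2T\log(2/\delta)}$. Add \eqref{eq:stage1} to each bound, and use $\sum_{t\le T}E_t\le C(T)+H$ from Lemma~\ref{lem:forecast}. Both inequalities of the theorem follow. \qed

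\end{document}
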